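\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
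\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[When can kernel-based sensor fusion succeed?]{When can kernel-based sensor fusion succeed under high dimensional noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several sensors observe a common latent variable through independent high dimensional noise, and each reports a kernel matrix. We determine when some combination of these matrices reveals the latent variable although none of them does so alone. No parametric form is assumed for the noise, the kernel or the common manifold. The hypotheses are approximate conditional exchangeability and an incoherence condition on each matrix. The answer is a number $\kappa$ computed from the spectral measures of the individual sensors. For two sensors and one common feature, $\kappa^2$ is the product of two $\chi^2$-divergences. If $\kappa<1$, no polynomial in the kernel matrices has an informative outlier. If $\kappa>1$, a filtered version of alternating diffusion has one, and a permutation test that needs no knowledge of the model detects the common component. For regular spectral data with $\kappa<1$ we also construct a model with these data in which every estimator fails, so the threshold is sharp in the minimax sense. The proofs rest on a limit theorem for the outliers and eigenvectors of arbitrary fused matrices, which includes nonparametric canonical correlation analysis and alternating diffusion.
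\end{abstract}

\maketitle

\section{Introduction}

Instruments that record the same system see one hidden state through different distortions and different noise. Kernel-based sensor fusion tries to extract this state by building a kernel matrix for each instrument and then combining the matrices. Given aligned samples $\xb^{(k)}_1,\dots,\xb^{(k)}_n\in\RR^{p_k}$ from sensor $k$, one forms
\begin{equation}\label{eq_transition}
\mathbf W_k(i,j)=\exp\Big(-\upsilon\frac{\|\xb^{(k)}_i-\xb^{(k)}_j\|^2}{h_k}\Big),\qquad \Ab_k=\operatorname{diag}(\mathbf W_k\one)^{-1}\mathbf W_k .
\end{equation}
Nonparametric canonical correlation analysis (NCCA) \cite{NCCA} uses the leading eigenvectors of $\Ab_1\Ab_2^\top$, and alternating diffusion (AD) \cite{LT} uses those of $\Ab_1\Ab_2$. Later methods use other polynomials or block matrices built from the same ingredients \cite{Lind,Shn}.

Ding and Wu \cite{DW} analyzed NCCA and AD when $p_k\asymp n$ and a common manifold is observed in white noise. For Gaussian noise and signal variances $n^{\zeta_k}$ with $0\le\zeta_k<1$, they showed that all but boundedly many eigenvalues behave as if there were no signal. They warned that the output may then mislead, and they ended by asking for a tool that confirms whether two sensors share information.

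The eigenvalues left aside by that result, and their eigenvectors, are the ones that the algorithms use. This leads to the question of the present paper. \emph{When do several kernel matrices, none of which shows the hidden state, show it together?} Kernel methods are meant for data without a parametric model, so we want an answer in terms of the kernel matrices themselves.

The answer is simplest when all $m$ sensors respond to the same function $f$ of the hidden states $\theta_1,\dots,\theta_n$. Let $\mu_k$ be the limiting eigenvalue distribution of the $k$-th kernel matrix, and let $\mu_k^f$ be its limiting spectral measure in the direction $(f(\theta_i))_{i\le n}$. Suppose that $\chi_k^2=\int(\dd\mu_k^f/\dd\mu_k-1)^2\,\dd\mu_k$ is finite, so that no single sensor has an informative outlier. Then fusion succeeds if
\begin{equation}\label{eq_additive}
\sum_{k=1}^m\frac{\chi_k^2}{1+\chi_k^2}>1,
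\end{equation}
and every polynomial in the kernel matrices fails if the sum is less than one. For two sensors, \eqref{eq_additive} reads $\chi_1\chi_2>1$. For a general common manifold, the numbers $\chi_k^2$ become operators.

\subsection{Some related works}

Kernel matrices of a single high dimensional point cloud are studied in \cite{EK,DW2}, and NCCA and AD for pure noise in \cite{DW1}. The robustness of kernel-based fusion for strong signals is studied in \cite{DW,DSW}.

The sharp thresholds for fusion that we know of concern spiked models with a specified noise distribution. For two correlated rank one spikes in white Gaussian noise, the threshold was derived by Keup and Zdeborov\'a \cite{KZ} and attained by Li \cite{Li} through cycle counts. Du, Hu and Lepsveridze \cite{DHL} attained it by a spectral method and proved a matching information-theoretic lower bound. They list non-Gaussian noise, and parameter-free procedures for more than two views, among their open questions. Yang, Sen and Lu \cite{YSL} treat any number of spiked Wigner matrices. See \cite{MZ} for partial least squares and \cite{NM} for message passing with supercritical spikes. Remark \ref{rem_white} recovers the two-view threshold from our formula.

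Our limit objects come from conditional freeness \cite{Boca,BLS}. The closest random matrix result is that of C\'ebron, Dahlqvist and Gabriel \cite{CDG}, who obtain conditional freeness from Haar unitaries that fix a vector. Norms and outliers of unitarily invariant models are treated in \cite{CM,BBCF}, and limiting eigenvalue distributions of permutation invariant models in \cite{AF,ACDGM}. In our setting the matrices are dependent, and the only symmetry is an approximate one, among samples with nearby hidden states. We borrow the following ideas: Haagerup's inequality and his square summability criterion \cite{Haa,RX}, subordination \cite{Biane,Voi,Leh}, Pisier's linearization \cite{Pis}, and the reduction of norm bounds to nonbacktracking matrices, as in \cite{BC}.

\subsection{An overview of our results}

Theorem \ref{thm_law} shows that the spectral data of the individual sensors determine the bulk, the outliers and the eigenvector overlaps of every fused matrix, apart from outliers that a single sensor can create. Corollary \ref{cor_AD} makes this explicit for NCCA and AD.

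The main results are in Section \ref{sec_threshold}, where we define $\kappa$. For $\kappa<1$, Theorem \ref{thm_below} shows that every fusion rule fails in every model of our class. Theorem \ref{thm_minimax} constructs, for any regular spectral data, a model in which all estimators fail. For $\kappa>1$, Theorem \ref{thm_above} gives a fusion rule that succeeds, and Corollary \ref{cor_test} gives a test of the kind requested in \cite{DW}.

We work with kernel matrices that are bounded once the trivial eigenvector is removed. In the model of \cite{DW} this is the scale $\zeta_k=0$, where the transition takes place. We do not treat the critical value $\kappa=1$, and we give no convergence rates.

\vspace{6pt}
\noindent{\bf Conventions.} Limits are taken as $n\to\infty$, and limits of random quantities are in probability. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Hilbert--Schmidt norm, $\tr$ for the normalized trace and $\spr$ for the spectral radius. The notation $X\prec Y$, or $X=\OO_\prec(Y)$, means that $\PP(|X|>n^{\epsilon}Y)\le n^{-D}$ for all fixed $\epsilon,D>0$ and large $n$. A sequence $k_1,\dots,k_\ell$ is \emph{alternating} if consecutive terms differ.

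Section \ref{sec_framework} describes the model and the limit objects. Sections \ref{sec_law} and \ref{sec_threshold} state the results, and Section \ref{sec_proofs} contains the proofs.

\section{Mathematical framework and background}\label{sec_framework}

\subsection{Mathematical framework}

The hidden states $\theta_1,\dots,\theta_n$ are i.i.d. samples from a standard probability space $\cM$, such as a compact manifold with a sampling density. Let $\cH$ be the space of complex square integrable functions on $\cM$ with mean zero.

The constant vector is a trivial eigenvector of every transition matrix. We therefore work on $V=\one^\perp\subset\CC^n$, and write $\Jb$ for the projection onto $V$. Operators on $V$ are extended by zero whenever we refer to their entries. For $f\in\cH$ put
\[
\fb=n^{-1/2}\,\Jb\,(f(\theta_1),\dots,f(\theta_n))^\top .
\]
There is a fixed number $m\ge2$ of sensors, and sensor $k$ reports a real symmetric random operator $\Kb_k$ on $V$.

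A finite partition of $\cM$ into sets of positive measure divides the indices $1,\dots,n$ into \emph{cells}. Let $\Pb$ be the projection onto the vectors of $V$ that are constant on each cell.

\begin{defn}
An operator $\Cb$ on $V$ is \emph{$\epsilon$-flat} if $|\Cb(i,j)|$, $\|\Pb\Cb e_i\|$ and $\|\Pb\Cb^*e_i\|$ are at most $\epsilon$ for all $i,j$. A symmetric operator $\Kb$ is \emph{incoherent} with exponent $c>0$ if $\Kb^j-\tr(\Kb^j)\Ib$ is $n^{-c}$-flat for $1\le j\le(\log n)^{1/3}$.
\end{defn}

\begin{assu}\label{assu_main}
\emph{(A1)} For each $k$ there are a compact set $\Sigma_k\subset\RR$, a probability measure $\mu_k$ on $\Sigma_k$ and a map $T_k:C(\Sigma_k)\to B(\cH)$, all deterministic, such that
\[
\max_{t\in\spec\Kb_k}\operatorname{dist}(t,\Sigma_k)\to0,\qquad \tr g(\Kb_k)\to\mu_k(g),\qquad \langle\fb,g(\Kb_k)\fb'\rangle\to\langle f,T_k(g)f'\rangle
\]
for all continuous functions $g$ on $\RR$ and all $f,f'\in\cH$.

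\emph{(A2)} For every $\delta>0$ there are a finite partition of $\cM$, an exponent $c>0$ and real symmetric random operators $\widetilde\Kb_1,\dots,\widetilde\Kb_m$ with the following properties. With probability tending to one, $\|\Kb_k-\widetilde\Kb_k\|\le\delta$ and $\widetilde\Kb_k$ is incoherent. Given the hidden states, the $\widetilde\Kb_k$ are independent, and the law of each is invariant under conjugation by permutations that preserve every cell.
\end{assu}

We call $(\Sigma_k,\mu_k,T_k)$ the \emph{profile} of sensor $k$. Condition (A1) asks only that the limits for each single sensor exist. The set $\Sigma_k$ may be larger than $\supp\mu_k$, so a sensor may have outliers, caused for instance by a nuisance variable of its own.

In (A2), one should think of $\widetilde\Kb_k$ as the matrix obtained after moving each $\theta_i$ to a fixed point of its cell. The invariance then holds automatically if the noise is i.i.d. across samples. Incoherence is the only way in which the high dimension of the noise enters. It excludes sparse kernels and noise whose level varies strongly between samples. The next proposition gives two classes of examples, with the index $k$ omitted.

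\begin{prop}\label{prop_examples}
Suppose that the noise variables of different sensors are independent of each other and of the hidden states. Then \emph{(A2)} holds if each sensor is of one of the following two kinds.

\emph{(1)} $\Kb=\varsigma\Ib+\Jb\Xi^\top\Xi\Jb$, where $\varsigma$ is a constant and the columns of $\Xi$ are feature vectors $\phi(\theta_i,\xi_i)$ in a real Hilbert space, with i.i.d. noise variables $\xi_i$. There is a positive trace class operator $\mathcal C$ with $\|\mathcal C\|\le n^{-c}$ such that, for each fixed $\theta$ and uniformly in deterministic contractions $A$,
\begin{equation}\label{eq_quadratic}
\langle\phi(\theta,\xi_1),A\phi(\theta,\xi_1)\rangle=\Tr(\mathcal CA)+\OO_\prec(n^{-c}).
\end{equation}
Moreover, for each $\delta>0$ there is a finite partition such that, with probability tending to one, $\|\Xi\|\le C$ and moving the $\theta_i$ to fixed points of their cells changes $\Xi$ by at most $\delta$ in norm.

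\emph{(2)} The samples are $\xb_i=u(\theta_i)+\zb_i\in\RR^p$ with $p\asymp n$. The space $\cM$ is a compact metric space, and the maps $u=u_n$ are uniformly bounded and equicontinuous. The $\zb_i$ are i.i.d. and centered, $\EE\|\zb_1\|^2/p\to s>0$, and $\PP(|F(\zb_1)-\EE F(\zb_1)|>t)\le2e^{-t^2/C}$ for all convex $1$-Lipschitz $F$. With $\mathbf X=(\xb_1,\dots,\xb_n)$, the operator is
\[
\Kb=\varsigma\Ib+\frac{2\upsilon}{p}\Jb\mathbf X^\top\mathbf X\Jb,\qquad\varsigma=e^{2\upsilon s}-1-2\upsilon s .
\]
In this case the transition matrix \eqref{eq_transition} with $h=p$ satisfies
\begin{equation}\label{eq_linear}
\|(n\Ab)^{-1}-\Kb^{-1}\|\to0 .
\end{equation}
\end{prop}

In (1) the noise need not be additive and the feature map may be nonlinear. Case (2) is the common manifold model of \cite{DW} at bounded signal strength, with noise that may have dependent coordinates and any bounded covariance. By \eqref{eq_linear}, the inverses of $n^2\Ab_1\Ab_2^\top$ and $n^2\Ab_1\Ab_2$ are both within $\oo(1)$ of $(\Kb_1\Kb_2)^{-1}$. The latter is similar to a symmetric matrix through a well conditioned similarity. Hence the nontrivial eigenvalues of NCCA and AD, and their isolated spectral projections, are asymptotically those of $\Kb_1\Kb_2$.

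\subsection{Some free probability background}

Let $\fA$ be the unital algebraic free product of the algebras $C(\Sigma_k)$, and let $t_k$ be the identity function on $\Sigma_k$. An element $x\in\fA$ can be evaluated at $\Kb=(\Kb_1,\dots,\Kb_m)$ after extending the functions continuously to $\RR$. The choice of extensions changes $x(\Kb)$ by $\oo(1)$. A \emph{fusion rule} is a Hermitian matrix $q\in M_r(\fA)$ of fixed size $r$. This covers sums, products, filters and block matrices. Singular vectors of a nonsymmetric $x(\Kb)$ are covered by $q=x^*x$.

A \emph{letter of type $k$} is a function $c\in C(\Sigma_k)$ with $\mu_k(c)=0$. A \emph{reduced word} is a product $w=c_1\cdots c_\ell$, $\ell\ge1$, of letters of alternating types $k_1,\dots,k_\ell$. The algebra $\fA$ is the direct sum of the constants and the corresponding tensor products. Define unital linear maps by
\begin{equation}\label{eq_states}
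\tau(w)=0,\qquad\varphi(w)=T_{k_1}(c_1)\cdots T_{k_\ell}(c_\ell)\in B(\cH).
\end{equation}
Let $\cE_k:\fA\to C(\Sigma_k)$ fix $C(\Sigma_k)$ and annihilate all other reduced words. These maps act entrywise on matrices, and we put $\|x\|_2^2=\Tr\tau(x^*x)$.

The free product trace $\tau$ is represented on the Fock space, which is the orthogonal sum of a vacuum vector and the tensor products of the spaces $L^2_0(\mu_{k})$ of centered functions along alternating sequences. For $t\in\Sigma_k$, the state $x\mapsto(\cE_kx)(t)$ is represented in the same way, except that sequences ending in $k$ are omitted and $C(\Sigma_k)$ acts on the vacuum by evaluation at $t$. Let $\pi_0$ be the direct sum of all these representations, and put
\[
\|x\|_0=\|\pi_0(x)\|,\qquad S_0(q)=\spec\pi_0(q).
\]
Let $F_k$ project onto the tensors that begin with type $k$, together with the vacua attached to points of $\Sigma_k$. Then
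\begin{equation}\label{eq_pingpong}
F_kF_l=0\quad(k\neq l),\qquad F_k^\perp\pi_0(g)F_k^\perp=\mu_k(g)F_k^\perp\quad(g\in C(\Sigma_k)).
\end{equation}

Write $\mu_q$ for the distribution of $q$ under $\tr\otimes\tau$. If $\Sigma_k=\supp\mu_k$ for all $k$, then $\cE_k$ extends to the reduced free product, and $S_0(q)=\supp\mu_q$. In general, $S_0(q)$ also contains the places where outliers of single sensors would appear if the sensors were independent. It does not depend on the maps $T_k$.

The map $\varphi$ is the conditionally free product of the $T_k$, and it is completely positive \cite{Boca}. Hence there is a representation $\pi_\varphi$ of $\fA$ on a separable Hilbert space $\cF\supset\cH$ such that $\cH$ is cyclic and $\varphi(x)$ is the compression of $\pi_\varphi(x)$ to $\cH$. It is unique up to unitary equivalence.

\subsection{Filtered alternating diffusion}\label{sec_filter}

Take \emph{filters} $a_k\in M_r(C(\Sigma_k))$ with $\mu_k(a_k)=0$, and form the block matrix
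\[
\sB=(a_k\,1_{k\ne l})_{k,l\le m}\in M_{mr}(\fA).
\]
It describes a diffusion that never uses the same sensor twice in a row. For $m=2$, the diagonal blocks of $\sB(\Kb)^2$ are $a_1(\Kb_1)a_2(\Kb_2)$ and $a_2(\Kb_2)a_1(\Kb_1)$.

Let $E_k\in M_{mr}(\CC)$ project onto the $k$-th block, and put
\[
\sfb_k=E_k\sB=E_k\sB(1-E_k),\qquad\Psi_k(Q)=\int\sfb_k^*Q\,\sfb_k\,\dd\mu_k,\qquad\Psi=\sum_k\Psi_k .
\]
The $(k,l)$ block of $\sB^j$ is the sum of the alternating products $a_{k_1}\cdots a_{k_j}$ with $k_1=k$ and $k_j\ne l$. Hence $\varphi(\sB^j)=\varphi(\sB)^j$. The numbers $\nu_j=\|\sB^j\|_2$ satisfy
\begin{equation}\label{eq_nu}
\nu_j^2=\Tr\Psi^j(1)=(m-1)\sum_{\text{alternating}}\|a_{k_1}\cdots a_{k_j}\|_2^2,\qquad j\ge1 .
\end{equation}

If the $a_k$ are Hermitian and $1+a_k>0$, define
\begin{equation}\label{eq_h}
\sh=1-\sum_ka_k(1+a_k)^{-1}=\sum_k(1+a_k)^{-1}-(m-1).
\end{equation}
For a vector $x$ in any representation, the vector $X=(a_k(1+a_k)^{-1}x)_k$ satisfies
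\begin{equation}\label{eq_ihara}
(1-\sB)X=(a_k\sh x)_k,\qquad x=\sh x+\sum_kX_k .
\end{equation}
Thus $\sh$ is invertible whenever $1-\sB$ is bounded below. If $\spr\sB<1$, then
\begin{equation}\label{eq_series}
\sh^{-1}=1+\sum_{j\ge1}\ \sum_{\text{alternating}}a_{k_1}\cdots a_{k_j}.
\end{equation}

\section{Main results (I)--the spectrum of a fused matrix}\label{sec_law}

\subsection{General fusion rules}

\begin{thm}\label{thm_law}
Under Assumption \ref{assu_main} the following hold.
\begin{enumerate}
\item For all $x\in\fA$ and $f,f'\in\cH$,
\[
\tr x(\Kb)\to\tau(x),\qquad\langle\fb,x(\Kb)\fb'\rangle\to\langle f,\varphi(x)f'\rangle .
\]
\item Let $q\in M_r(\fA)$ be a fusion rule. Outside $S_0(q)$, the spectrum of $\pi_\varphi(q)$ consists of isolated eigenvalues of finite multiplicity. Let $I$ be a compact interval disjoint from $S_0(q)$ whose endpoints are not among these eigenvalues. With probability tending to one, $q(\Kb)$ and $\pi_\varphi(q)$ have the same number of eigenvalues in $I$. Moreover,
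\[
\|1_I(q(\Kb))\,\fb\|\to\|1_I(\pi_\varphi(q))f\|,\qquad f\in\CC^r\otimes\cH .
\]
\end{enumerate}
\end{thm}

Outside $S_0(q)$, therefore, every outlier is produced by the common hidden state. The noise and the kernel affect it only through the profiles. Part (2) does not follow from part (1), because moments cannot exclude finitely many eigenvectors that are orthogonal to every $\fb$.

\subsection{NCCA and AD}

Let $m=2$ and $\Sigma_k\subset(0,\infty)$. The matrix $\Kb_1\Kb_2$ has the same eigenvalues as $q(\Kb)$ for $q=t_1^{1/2}t_2t_1^{1/2}$, and $\mu_q=\mu_1\boxtimes\mu_2$.

\begin{cor}\label{cor_AD}
In this setting, let Assumption \ref{assu_main} hold and let $\lambda>\max S_0(q)$. Put $\psi=\int\frac{x}{\lambda-x}\,\dd\mu_q(x)$. There are unique numbers $\Omega_k>\max\Sigma_k$ for which the functions
\[
\gamma_k(t)=\frac{t}{\Omega_k-t}-\psi
\]
satisfy $\mu_k(\gamma_k)=0$. The number of eigenvalues of $\Kb_1\Kb_2$ that converge to $\lambda$ is
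\begin{equation}\label{eq_outlier}
\dim\ker\big(\psi(1+\psi)-T_1(\gamma_1)T_2(\gamma_2)\big).
\end{equation}
\end{cor}

Thus NCCA and AD examine each sensor through a one-parameter family of increasing filters. The next section finds the best filters.

\section{Main results (II)--the fusion threshold}\label{sec_threshold}

We now consider sensors that do not show the hidden state on their own.

\begin{assu}\label{assu_blind}
For each $k$ there is a function $\Delta_k$, with values in the self-adjoint Hilbert--Schmidt operators on $\cH$, such that
\[
T_k(g)=\int g(t)\,(1+\Delta_k(t))\,\dd\mu_k(t),\qquad\int\|\Delta_k\|_F^2\,\dd\mu_k<\infty .
\]
\end{assu}

Necessarily $\int\Delta_k\,\dd\mu_k=0$. Also, $\Delta_k(t)$ commutes with complex conjugation because $\Kb_k$ is real.

\begin{defn}\label{def_kappa}
Let $\Phi_k=\int\Delta_k(t)\otimes\Delta_k(t)\,\dd\mu_k(t)$, a Hilbert--Schmidt operator on $\cH\otimes\cH$. The \emph{fusion index} is
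\[
\kappa=\spr\cN,\qquad\cN=(\Phi_k\,1_{k\ne l})_{k,l\le m}.
\]
\end{defn}

For two sensors, $\kappa^2=\spr(\Phi_1\Phi_2)$. A broken sensor, meaning one with $\Delta_k=0$, can be added or removed without changing $\kappa$.

Suppose that $\Delta_k=(\varrho_k-1)ff^*$ for scalar densities $\varrho_k$ and one real unit vector $f$. Then $\cN$ reduces to the matrix $(\chi_k^21_{k\ne l})$. If at least two of the $\chi_k$ are nonzero, the equation for its Perron vector gives $\sum_k\chi_k^2/(\kappa+\chi_k^2)=1$. Hence $\kappa>1$ is equivalent to \eqref{eq_additive}.

\subsection{Noninformative region: $\kappa<1$}

\begin{thm}\label{thm_below}
Let Assumptions \ref{assu_main} and \ref{assu_blind} hold with $\kappa<1$, and let $q\in M_r(\fA)$ be any fusion rule. Then all eigenvalues of $q(\Kb)$ lie within $\oo(1)$ of $S_0(q)$. For every closed set $I\subset\RR$ and every $f\in\CC^r\otimes\cH$,
\begin{equation}\label{eq_blind}
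\|1_I(q(\Kb))\,\fb\|^2\le C\|f\|^2\sqrt{r\,\mu_q(I)}+\oo(1),
\end{equation}
where $C$ depends only on the profiles.
\end{thm}

In particular, all eigenvectors whose eigenvalues stay away from the bulk $\supp\mu_q$ are asymptotically orthogonal to every function of the hidden state. Such outliers can exist, and they are artifacts of single sensors. If $\mu_q$ has no atoms, covering the spectrum by short intervals gives the same conclusion for all eigenvectors.

In a particular model, a procedure that uses the entries of the matrices in other ways may do better than every fusion rule. The next theorem shows that no such improvement can be guaranteed from the profiles.

\begin{thm}\label{thm_minimax}
Let $\cM=\RR^d$ with the standard Gaussian measure, and identify $\CC^d$ with the linear functions in $\cH$. Let $\mu_1,\dots,\mu_m$ be any compactly supported probability measures on $\RR$. Let $\varrho_k$ be any continuous functions from $\supp\mu_k$ to the real positive definite $d\times d$ matrices with $\int\varrho_k\,\dd\mu_k=1$.

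There are $\Kb_1,\dots,\Kb_m$, independent given the hidden states, that satisfy Assumptions \ref{assu_main} and \ref{assu_blind} with $\Sigma_k=\supp\mu_k$ and $\Delta_k=(\varrho_k-1)\oplus0$, and have the following property. If $\kappa<1$, then
\[
\langle\widehat x,\fb\rangle\to0
\]
for every $f\in\cH$ and every unit vector $\widehat x\in V$ that is a measurable function of $\Kb_1,\dots,\Kb_m$.
\end{thm}

\subsection{Informative region: $\kappa>1$}

\begin{thm}\label{thm_above}
Let Assumptions \ref{assu_main} and \ref{assu_blind} hold with $\kappa>1$. There are a noncommutative polynomial $p$, a level $E>\max S_0(p^*p)$, an integer $N\ge1$ and a function $f\in\cH$, all depending only on the profiles, such that the following holds. With probability tending to one, exactly $N$ eigenvalues of $p(\Kb)^*p(\Kb)$ exceed $E$. The norm of the projection of $\fb$ onto their eigenvectors converges to a positive constant.
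\end{thm}

The polynomial is an entry of a power of the filtered alternating diffusion $\sB$, with filters that approximate $\Delta_k$. For these filters the signal grows by a factor close to $\kappa$ at each step, while the noise grows by at most about $\sqrt\kappa$.

Detection requires no knowledge of the profiles. Enumerate the noncommutative polynomials with rational coefficients as $p_1,p_2,\dots$, and fix $\alpha\in(0,1)$. A \emph{shuffle} of $\Kb$ conjugates the $\Kb_k$ by independent uniform permutations. For each $j\le\log n$, draw $\lceil2j^2/\alpha\rceil$ shuffles. Report a common component if, for some $j$, the norm $\|p_j(\Kb)\|$ strictly exceeds all of its shuffled values.

\begin{cor}\label{cor_test}
If the $\Kb_k$ are independent and their laws are permutation invariant, this test reports a common component with probability at most $\alpha$, for every $n$. Under the hypotheses of Theorem \ref{thm_above}, it does so with probability tending to one.
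\end{cor}

\begin{rem}\label{rem_white}
As an illustration, take Proposition \ref{prop_examples}(2) with standard Gaussian noise, $n/p_k\to c_k$, and clean signals $\sigma_kf_k(\theta)e_1$, where $f_k\in\cH$ are real unit vectors and $c_k\sigma_k^4<1$. An affine change of $\Kb_k$ does not affect $\kappa$, so we may use the Gram matrix. Omit the index $k$. The Cauchy transform $G$ of $\mu$ solves $z=1/G+1/(1-cG)$. By a Schur complement, the spectral measure at $\fb$ has limiting Cauchy transform $(1/G-c\sigma^2/(1-cG))^{-1}$. This gives $\Delta=(\varrho-1)ff^*$ with
\[
\varrho(t)=\frac{1+c\sigma^2}{(1+\sigma^2)(1+c\sigma^2)-\sigma^2t},\qquad\chi^2=\frac{c\sigma^4}{1-c\sigma^4}.
\]
For two sensors, $\kappa=\langle f_1,f_2\rangle^2\chi_1\chi_2$, and $\kappa=1$ is the threshold of \cite[equation (1)]{DHL}. If all $f_k$ coincide, \eqref{eq_additive} becomes $\sum_kc_k\sigma_k^4>1$.
\end{rem}

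\begin{rem}
The filters can be essential. Let $m=2$, $\Sigma_k\subset(0,\infty)$ and $\Delta_k=(\varrho_k-1)ff^*$, with $\varrho_1$ increasing and $\varrho_2$ decreasing. The $\gamma_k$ of Corollary \ref{cor_AD} are increasing, so $T_1(\gamma_1)T_2(\gamma_2)\le0$. By \eqref{eq_outlier}, the product $\Kb_1\Kb_2$ has no outlier above $\max S_0(q)$. The construction in Theorem \ref{thm_minimax} realizes such profiles with $\kappa$ arbitrarily large.
\end{rem}

\section{Proof of main theorems}\label{sec_proofs}

\subsection{Some technical lemmas}

The first two lemmas concern the limit objects. They are versions of Haagerup's inequality and of subordination, with short proofs adapted to $\pi_0$.

\begin{lem}\label{lem_haagerup}
In the notation of Section \ref{sec_filter},
\[
\|\sB^j\|_0\le\sum_{s=0}^j\nu_s\nu_{j-s}+\max_k\|\sfb_k\|_\infty\sum_{s=0}^{j-1}\nu_s\nu_{j-1-s}.
\]
\end{lem}

\begin{proof}
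By \eqref{eq_pingpong}, in the representation $\pi_0$ we have $\sB=\sB_++\sB_\circ+\sB_-$, where
\[
\sB_+=\sum_kF_k\sfb_kF_k^\perp,\qquad\sB_\circ=\sum_kF_k\sfb_kF_k,\qquad\sB_-=\sum_kF_k^\perp\sfb_kF_k .
\]
The products $\sB_-\sB_+$, $\sB_-\sB_\circ$, $\sB_\circ\sB_+$ and $\sB_\circ^2$ vanish. Indeed, terms with different indices contain $F_kF_l$, and terms with equal indices contain $(1-E_k)E_k$. Therefore
\[
\sB^j=\sum_{s=0}^j\sB_+^s\sB_-^{j-s}+\sum_{s=0}^{j-1}\sB_+^s\sB_\circ\sB_-^{j-1-s}.
\]
For a constant matrix $Q\ge0$, \eqref{eq_pingpong} gives $\sB_+^*Q\sB_+=\sum_k\Psi_k(Q)F_k^\perp\le\Psi(Q)$. Hence $\|\sB_+^s\|^2\le\|\Psi^s(1)\|\le\nu_s^2$. The same argument with the adjoint map $\Psi^*$ bounds $\|\sB_-^s\|$, because $\Tr\Psi^{*s}(1)=\Tr\Psi^s(1)$.
\end{proof}

\begin{lem}\label{lem_subordination}
Let $h=\sum_kh_k$ with Hermitian $h_k\in M_r(C(\Sigma_k))$, and let $\lambda>\max S_0(h)$. In the completion of $M_r(\fA)$ for $\|\cdot\|_0$, put $G=(\lambda-h)^{-1}$ and $g=\tau(G)$. There are constant matrices $\omega_k$ such that
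\[
\cE_kG=(\omega_k-h_k)^{-1}>0,\qquad\sum_k\omega_k=\lambda+(m-1)g^{-1}.
\]
The filters $a_k=g^{-1/2}(\cE_kG)g^{-1/2}-1$ satisfy $\sh=g^{1/2}(\lambda-h)g^{1/2}$ and $\sum_j\nu_j^2<\infty$.
\end{lem}

\begin{proof}
The maps $\tau$ and $\cE_k$ extend to the completion as unital completely positive maps. So $g$ and $\cE_kG$ are positive, invertible and real analytic in $\lambda>\max S_0(h)$. Define $\omega_k=(\cE_kG)^{-1}+h_k$.

For large $\lambda$, consider the system
\[
s_k=\widetilde\omega_k-\big[\mu_k\big((\widetilde\omega_k-h_k)^{-1}\big)\big]^{-1},\qquad\widetilde\omega_k=\lambda-\sum_{l\ne k}s_l .
\]
On bounded sets, the right side of the first equation is analytic in $(s_l)$ and equals $\mu_k(h_k)+\OO(1/\lambda)$. The contraction principle thus gives a bounded Hermitian solution. All the matrices $\mu_k((\widetilde\omega_k-h_k)^{-1})$ equal $\widetilde g=(\lambda-\sum_ls_l)^{-1}$, and $\sum_k\widetilde\omega_k=\lambda+(m-1)\widetilde g^{-1}$. The filters $\widetilde g^{-1/2}(\widetilde\omega_k-h_k)^{-1}\widetilde g^{-1/2}-1$ are $\OO(1/\lambda)$, and for them \eqref{eq_h} equals $\widetilde g^{1/2}(\lambda-h)\widetilde g^{1/2}$. Applying $\tau$ and $\cE_k$ to \eqref{eq_series} shows that $\widetilde g=g$ and $\widetilde\omega_k=\omega_k$.

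For large $\lambda$, then, $\omega_k$ is constant, the stated identities hold, and the component of $g^{-1/2}Gg^{-1/2}$ of type $(k_1,\dots,k_j)$ in the Fock space is $a_{k_1}\cdots a_{k_j}$. These statements are identities between analytic functions of $\lambda$, so they hold for all $\lambda>\max S_0(h)$. Bessel's inequality and \eqref{eq_nu} give $\sum_j\nu_j^2<\infty$.
\end{proof}

For the rest of this subsection, fix a partition of $\{1,\dots,n\}$ into a bounded number of cells, each of size at least a constant times $n$. Let $\Pi_1,\dots,\Pi_m$ be independent uniform permutation matrices that preserve every cell.

A \emph{root} is a vector $v=(e_i-e_j)/\sqrt2$ with $i<j$ in the same cell. Its weight $\alpha_v$ is $2$ divided by the size of that cell. On $V$,
\begin{equation}\label{eq_frame}
\sum_v\alpha_v\,vv^*=\Ib-\Pb .
\end{equation}
The transposition of $i$ and $j$ is the reflection $\Sb_v=\Ib-2vv^*$. For a function $Z$ of the permutations, let $Z^{k,v}$ be its value after $\Pi_k$ is replaced by $\Sb_v\Pi_k$. This replacement is a measure preserving involution.

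The sum of all transpositions of $\ell$ symbols has spectral gap $\ell$ \cite{DS}. By tensorization, $\operatorname{Var}Z\le\frac14\EE\Gamma(Z)$, where $\Gamma(Z)=\sum_{k,v}\alpha_v|Z^{k,v}-Z|^2$. For centered $Z$, applying this to $|Z|^{N/2}$ and using H\"older's inequality gives $\|Z\|_{L^N}^2\le\|Z\|_{L^{N/2}}^2+\frac{N^2}8\|\Gamma(Z)^{1/2}\|_{L^N}^2$. Iterating, we obtain for every power of two $N\ge2$ that
\begin{equation}\label{eq_poincare}
\|Z-\EE Z\|_{L^N}\le N\|\Gamma(Z)^{1/2}\|_{L^N}.
\end{equation}

\begin{lem}\label{lem_words}
Let $\epsilon\ge n^{-1/2}$ and $1\le\ell\le(\log n)^{1/3}$. Let $\Cb_1,\dots,\Cb_\ell$ be deterministic $\epsilon$-flat contractions, and let $k_1,\dots,k_\ell$ be alternating. Put
\[
\widehat\Cb_s=\Pi_{k_s}\Cb_s\Pi_{k_s}^\top,\qquad W=\widehat\Cb_1\cdots\widehat\Cb_\ell,\qquad\overline W=\Pb\Cb_1\Pb\Cb_2\cdots\Pb\Cb_\ell\Pb .
\]
Then $x^*(W-\overline W)y\prec\epsilon$, uniformly in these data and in deterministic unit vectors $x,y$.
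\end{lem}

\begin{proof}
Let $N$ be a power of two comparable to $(\log n)^2$. A maximum over $n^4$ variables then costs only a constant factor in $L^N$.

We also allow $x=\Pi_{k_1}e_i$ and $y=\Pi_{k_\ell}e_j$, and call such an end \emph{moving}. The number $x^*\overline Wy$ is always deterministic, and it is $\OO(\epsilon)$ if an end is moving. The \emph{order} of $Z=x^*Wy$ is $2\ell$ minus the number of moving ends. Let $\delta_o$ be the maximum of $\epsilon$ and the supremum of $\|Z-x^*\overline Wy\|_{L^N}$ over all choices of order at most $o$. In order zero, $Z$ is an entry of $\Cb_1$, so $\delta_0=\OO(\epsilon)$. Now let $Z$ have order $o\ge1$.

\emph{Fluctuation.} The variable $Z^{k,v}$ is obtained by inserting $\Sb_v$ on both sides of each letter of type $k$, except next to a moving end, where two copies cancel. Expanding $\Sb_v=\Ib-2vv^*$ writes $Z^{k,v}-Z$ as a combination, with total absolute coefficient at most $3^{\ell+1}$, of products
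\begin{equation}\label{eq_cut}
(x^*W_0v)(v^*W_1v)\cdots(v^*W_sy),\qquad W=W_0\cdots W_s,\quad s\ge1 .
\end{equation}
Let $\Theta$ be the largest modulus of a factor that contains a letter, over all $k$, all $v$ and all such products. A factor with an end equal to $v$ is at most $\sqrt2$ times the maximum of the expressions in which this end is moving. These expressions have order less than $o$: either they have fewer letters, or a fixed end of $Z$ has become moving. Hence $\|\Theta\|_{L^N}\le C\delta_{o-1}$.

In \eqref{eq_cut}, bound one factor containing a letter by $\Theta$. The first or the last factor is different from it, and is square summable in $v$ by \eqref{eq_frame}. Bound the other factors by one. This gives $\Gamma(Z)^{1/2}\le C3^\ell\Theta$. By \eqref{eq_poincare}, $\|Z-\EE Z\|_{L^N}\le CN3^\ell\delta_{o-1}$.

\emph{Mean.} Suppose first that $\ell=1$. On $V$ we have $\EE\Pi_{k_1}=\Pb$. By Schur's lemma, $\EE\widehat\Cb_1-\Pb\Cb_1\Pb$ vanishes on the range of $\Pb$ and is a scalar on the span of the roots of each cell. This scalar is an average of numbers $v^*\Cb_1v=\OO(\epsilon)$. Flatness now gives $\EE Z=x^*\overline Wy+\OO(\epsilon)$, with or without a moving end.

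For $\ell\ge2$, write $W=\widehat\Cb_1W'$ and
\[
Z=x^*\widehat\Cb_1\Pb W'y+\sum_v\alpha_v\xi_v\zeta_v,\qquad\xi_v=x^*\widehat\Cb_1v,\quad\zeta_v=v^*W'y .
\]
The coordinates of $x^*\widehat\Cb_1\Pb$ and $\Pb W'y$ have smaller order, and $\Pb$ has bounded rank. So the first term has mean $x^*\overline Wy+\OO(\delta_{o-1})$.

For the sum, take $k=k_1$ and write $\xi_v^{k,v}=-\xi_v+\xi_v'$ and $\zeta_v^{k,v}=\zeta_v+\zeta_v'$. Here $\xi_v'$ is zero or $2(x^*v)(v^*\widehat\Cb_1v)$, so $\sum_v\alpha_v|\xi_v'|^2\le C\epsilon^2$. Since $k_2\ne k$, the first factor of each term in the expansion of $\zeta_v'$ contains a letter. Therefore $(\sum_v\alpha_v|\zeta_v'|^2)^{1/2}\le C3^\ell\Theta$. Invariance of the measure gives
\[
2\,\EE\,\xi_v\zeta_v=\EE\big[\xi_v'(\zeta_v+\zeta_v')-\xi_v\zeta_v'\big].
\]
By Cauchy--Schwarz, \eqref{eq_frame} and $\Theta\le1$, the sum has mean $\OO(3^\ell\delta_{o-1})$.

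Altogether $\delta_o\le CN3^{o}\delta_{o-1}$. For $o\le2(\log n)^{1/3}$ this gives $\delta_o\le n^{\oo(1)}\epsilon$, and Markov's inequality finishes the proof.
\end{proof}

Now let $\Kb_1,\dots,\Kb_m$ be deterministic, uniformly bounded and incoherent with a fixed exponent. Put $\widehat\Kb_k=\Pi_k\Kb_k\Pi_k^\top$. Let $\tau_n$ be the free product trace built from their empirical spectral distributions.

Centering the powers in a monomial $p$ of degree $d$ repeatedly writes $p-\tau_n(p)$ as a combination of reduced words, with total absolute coefficient $e^{\OO(d^2)}$. Since $\Pb v=0$, Lemma \ref{lem_words} gives a constant $c'>0$ such that
\begin{equation}\label{eq_local}
|v^*p(\widehat\Kb)v-\tau_n(p)|+\|\Pb\,p(\widehat\Kb)v\|\le n^{-c'}
\end{equation}
for all roots $v$ and all monomials of degree at most $(\log n)^{1/3}$. By a union bound, outside an event of probability smaller than every power of $n$, this holds for the given permutations and also after any single replacement $\Pi_k\to\Sb_v\Pi_k$.

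The next lemma is the main estimate. It says that an approximate fixed vector of a stable filtered diffusion must overlap with a function of the hidden state.

\begin{lem}\label{lem_key}
For all $m,r,\Lambda$ there is $\gamma=\gamma(m,r,\Lambda)>0$ with the following property. In the setting just described, let the $a_k$ be $r\times r$ matrix polynomials whose degrees and coefficients are bounded in $n$. Suppose that they are centered for the empirical spectral distributions, and define $\Psi$ with these distributions. Suppose that $\|a_k(\Kb_k)\|\le\Lambda$, and that some matrix $Q$ satisfies
\begin{equation}\label{eq_lyapunov}
0\le Q\le\Lambda,\qquad Q-\Psi(Q)\ge\tfrac12 .
\end{equation}
Put $\Bb=\sB(\widehat\Kb)$. Then, for large $n$, with probability at least $1-n^{-2}$,
\[
\Hb:=(\Ib-\Bb)^*(\Ib-\Bb)+\Pb\ge\gamma .
\]
\end{lem}

It will matter that $\gamma$ depends neither on the partition nor on the degrees. The proof has two parts. If $\Hb$ has small eigenvalues, we show that the corresponding eigenvectors respond only weakly to a transposition. We then use the invariance under transpositions to contradict \eqref{eq_lyapunov}.

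\begin{proof}
Constants $C,c,C_1,c_1$ depend only on $m,r,\Lambda$. We write $\Bb_k=\sfb_k(\widehat\Kb_k)$ and identify $v$ with $I_{mr}\otimes v$. Thus $v^*\Bb v$, for example, is an $mr\times mr$ matrix.

\vspace{4pt}
\noindent{\bf Step 1. Eigenvectors with small eigenvalues are delocalized.} By \eqref{eq_lyapunov}, $Q\ge\frac12$ and $\Psi(Q)\le(1-\frac1{2\Lambda})Q$. Hence $\nu_j\le Ce^{-cj}$. By Lemma \ref{lem_haagerup}, we can choose $0<4c_1<C_1$ so that $4c_1\le(1-\sB)^*(1-\sB)\le C_1$ in the representation of $\tau_n$, and also $\Hb\le C_1$.

Let $\Cb$ be a product of at most two of the $\Bb_l,\Bb_l^*$, and let $s=\lfloor(\log n)^{1/4}\rfloor$. On the event \eqref{eq_local},
\[
\|(\Ib-\Hb/C_1)^s\Cb v\|\le C(1-4c_1/C_1)^s+e^{\OO(s)}n^{-c'/2}.
\]
Indeed, the second term of \eqref{eq_local} allows us to remove $\Pb$ from $\Hb$ by telescoping, and the first term then evaluates the squared norm. Dividing by $(1-2c_1/C_1)^s$, we get for large $n$
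\begin{equation}\label{eq_deloc}
\|1_{[0,2c_1]}(\Hb)\,\Cb v\|\le(\log n)^{-2}.
\end{equation}

\vspace{4pt}
\noindent{\bf Step 2. They respond weakly to transpositions.} Let $\gamma\le\min(c_1/2,1)$, and suppose that the conclusion fails for infinitely many $n$. For these $n$ put
\[
\beta=3\gamma^{-1}\log n,\qquad X=e^{-\beta\Hb},\qquad R=(\Ib-\Bb)X,\qquad z^2=\EE\|X\|_F^2 .
\]
Then $z\ge n^{-1}e^{-\beta\gamma}=n^{-4}$. All integrands below are bounded by a power of $n$, so the event on which \eqref{eq_local} fails is negligible compared with $z$. Splitting the spectrum of $\Hb$ at $2\gamma$ gives
\begin{equation}\label{eq_null}
\EE\|R\|_F^2+\EE\|\Pb X\|_F^2=\EE\Tr\Hb e^{-2\beta\Hb}\le2\gamma z^2+Cn^{-11}\le3\gamma z^2 .
\end{equation}

Fix $k$, and let a prime denote the replacement $\Pi_k\to\Sb_v\Pi_k$. For random matrices $Y_v$ indexed by roots, put $[Y_v]^2=\sum_v\alpha_v\EE\|Y_v\|_F^2$. We claim that
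\begin{equation}\label{eq_dirichlet}
[X'-X]\le Cz .
\end{equation}
Let $b=c_1^{-1}+\beta1_{[0,2c_1]}$. For $0\le x<y$,
\[
\frac{e^{-\beta x}-e^{-\beta y}}{y-x}\le e^{-\beta x}b(y)+\beta e^{-\beta c_1}.
\]
Expand $X'-X$ in eigenbases of $\Hb'$ on the left and $\Hb$ on the right. This gives
\[
\|X'-X\|_F\le\|b(\Hb')(\Hb'-\Hb)X\|_F+\|X'(\Hb'-\Hb)b(\Hb)\|_F+\beta e^{-\beta c_1}\|\Hb'-\Hb\|_F .
\]
The first two terms on the right have the same distribution. We have
\begin{equation}\label{eq_difference}
\Bb'-\Bb=2\Bb_k'vv^*-2vv^*\Bb_k ,
\end{equation}
and the same identity holds with $\Bb^*,\Bb_k^*$ in place of $\Bb,\Bb_k$. Hence $\Hb'-\Hb$ is a bounded combination of terms $\Cb'vv^*\widetilde\Cb$, with $\Cb$ and $\widetilde\Cb$ as in Step 1. By \eqref{eq_deloc}, $\|b(\Hb')\Cb'v\|\le C$ for large $n$. By \eqref{eq_frame}, $[v^*\widetilde\Cb X]\le Cz$. Finally, $\|\Hb'-\Hb\|_F\le C$ and $\sum_v\alpha_v\le n$, so the third term contributes $\OO(\beta n^{1/2}n^{-6})=\oo(z)$. This proves \eqref{eq_dirichlet}.

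\vspace{4pt}
\noindent{\bf Step 3. Centered functions of sensor $k$ average out.} Put
\[
Y_k=(1-E_k)X,\qquad\Db_k=Q\Bb_k+\Bb_k^*Q\Bb_k-\Psi_k(Q).
\]
The matrix $\Db_k$ is a centered polynomial in $\widehat\Kb_k$ of norm at most $C$. Fix $j\ge1$. Let $\eta$ denote any quantity of the form $Ce^{-cj}+C(j)\sqrt\gamma+\oo(1)$, where $C(j)$ depends only on $j,m,r,\Lambda$. We claim that
\begin{equation}\label{eq_average}
|\EE\langle Y_k,\Db_kY_k\rangle|\le\eta z^2 .
\end{equation}

Iterating $X=\Bb X+R$ and its primed version gives
\[
X'-X=(\Bb')^j(X'-X)+\sum_{s<j}(\Bb')^s(\Bb'-\Bb)X+\sum_{s<j}(\Bb')^s(R'-R).
\]
Let $\Ub$ be $\Ib$ or $\Db_k$. Multiply on the left by $L_v=v^*\Ub'(1-E_k)$, and estimate the three terms in the norm $[\,\cdot\,]$.

For the first term, \eqref{eq_local} gives $\|L_v(\Bb')^j\|\le C\nu_j+\oo(1)$. By \eqref{eq_dirichlet}, this term is at most $(Ce^{-cj}+\oo(1))z$.

In the second term, the summand $s=0$ vanishes because $(1-E_k)\sfb_k=0$. For $s\ge1$, the entries of $(1-E_k)\sB^s$ and $(1-E_k)\sB^s\sfb_k$ are combinations of reduced words that do not begin with type $k$. They remain reduced after multiplication by a letter of type $k$ on the left. So \eqref{eq_local} shows that $L_v(\Bb')^sv$ and $L_v(\Bb')^s\Bb_k'v$ are $\oo(1)$. By \eqref{eq_difference} and \eqref{eq_frame}, the second term is $\oo(z)$.

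In the third term, invariance of the measure gives $[L_v(\Bb')^sR']=[v^*\Ub(1-E_k)\Bb^sR]$. To treat $L_v(\Bb')^sR$, expand each $\Sb_v=\Ib-2vv^*$. Then $L_v(\Bb')^s$ becomes a sum of at most $C(j)$ terms $A_v\,v^*\Cb$, where $\|A_v\|,\|\Cb\|\le C(j)$ and $\Cb$ does not depend on $v$. By \eqref{eq_frame} and \eqref{eq_null}, both parts are at most $C(j)\sqrt\gamma\,z$.

We have shown that $[v^*\Ub'(Y_k'-Y_k)]\le\eta z$ for both choices of $\Ub$. Also $v^*\Db_k'=-v^*\Db_k+2(v^*\Db_kv)v^*$, and $v^*\Db_kv=\oo(1)$. Therefore
\[
[v^*Y_k'-v^*Y_k]\le\eta z,\qquad[v^*\Db_k'Y_k'+v^*\Db_kY_k]\le\eta z .
\]
The sum $\sum_v\alpha_v\EE\langle v^*Y_k,v^*\Db_kY_k\rangle$ is unchanged when each term is primed. By the last display it also changes sign, up to an error $\eta z^2$. It is therefore at most $\eta z^2$ in modulus. By \eqref{eq_frame}, it equals $\EE\langle Y_k,(\Ib-\Pb)\Db_kY_k\rangle$. The remaining part $\EE\langle\Pb Y_k,\Db_kY_k\rangle$ is bounded by \eqref{eq_null}. This proves \eqref{eq_average}.

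\vspace{4pt}
\noindent{\bf Step 4. Conclusion.} We have $X=Y_k+E_kX$ and $E_kX=\Bb_kY_k+E_kR$. Using \eqref{eq_null},
\[
\EE\langle X,QX\rangle=\sum_k\EE\langle Y_k+E_kX,QE_kX\rangle=\sum_k\EE\langle Y_k,(\Db_k+\Psi_k(Q))Y_k\rangle+\OO(\sqrt\gamma\,z^2).
\]
Since $\sfb_kE_k=0$, we have $\langle Y_k,\Psi_k(Q)Y_k\rangle=\langle X,\Psi_k(Q)X\rangle$. By \eqref{eq_lyapunov} and \eqref{eq_average},
\[
\tfrac12z^2\le\EE\langle X,(Q-\Psi(Q))X\rangle\le\big(Ce^{-cj}+C(j)\sqrt\gamma+\oo(1)\big)z^2 .
\]
This is impossible if $j$ is chosen large and then $\gamma$ is chosen small, both depending only on $m,r,\Lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_law}}

Given the hidden states, conjugating the $\widetilde\Kb_k$ of (A2) by independent $\Pi_k$ does not change their joint law. Hence Lemmas \ref{lem_words} and \ref{lem_key} apply to $\widetilde\Kb$, with probability tending to one.

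\vspace{4pt}
\noindent{\bf Part (1).} By linearity and uniform approximation, it suffices to treat a reduced word $w=c_1\cdots c_\ell$ with polynomial letters. The matrices $c_s(\widetilde\Kb_{k_s})-\tr c_s(\widetilde\Kb_{k_s})\Ib$ are $\OO(n^{-c})$-flat and lie within $\OO(\delta)+\oo(1)$ of $c_s(\Kb_{k_s})$. Apply Lemma \ref{lem_words}. Taking $x=y=e_i$ and averaging gives $\tr w(\Kb)=\OO(\delta)+\oo(1)$, since $\overline W$ has bounded rank. Taking $x=\fb$ and $y=\fb'$, and using (A1), gives
\[
\langle\fb,w(\Kb)\fb'\rangle=\langle f,PT_{k_1}(c_1)P\cdots PT_{k_\ell}(c_\ell)Pf'\rangle+\OO(\delta)\|f\|\|f'\|+\oo(1).
\]
Here $P$ is the conditional expectation on $\cH$ given the partition, and the constant in $\OO(\delta)$ does not depend on the partition. The case $\ell=1$ shows that $\|T_k(c)-PT_k(c)P\|=\OO(\delta)$ for each polynomial letter $c$. We may thus delete the projections and let $\delta\to0$.

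\vspace{4pt}
\noindent{\bf Part (2).} Call continuous filters \emph{stable} if $\sum_j\nu_j^2<\infty$. For stable filters there are $\gamma'>0$ and a partition such that, with probability tending to one,
\begin{equation}\label{eq_coercive}
\gamma'\|x\|\le\|(\Ib-\sB(\Kb))x\|+\|\Pb x\|\quad\text{for all }x .
\end{equation}
To see this, put $Q=\sum_{j\ge0}\Psi^j(1)$, so that $Q-\Psi(Q)=1$. Extend the $a_k$ to bounded continuous functions on $\RR$, and take $\Lambda=1+\|Q\|+\max_k\|a_k\|_\infty$. This fixes $\gamma$ in Lemma \ref{lem_key}. Now approximate the $a_k$ by polynomials, replace $\Kb$ by $\widetilde\Kb$, and recenter. The errors can be made so small that \eqref{eq_lyapunov} holds and $\sB(\Kb)$ changes by at most $\sqrt\gamma/2$. This proves \eqref{eq_coercive}. The inequality persists, with $\gamma'/2$, for nearby filters. By separability, countably many instances of it therefore cover all stable filters of all sizes.

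It suffices to prove the assertions along a further subsequence of any given subsequence. Choose one along which, almost surely, these instances of \eqref{eq_coercive} hold eventually, and (A1) and part (1) hold for countable dense families. Include in these families the function $f$ of the statement and the centered indicators of all cells used. Fix such an outcome and a free ultrafilter on the subsequence.

Let $\mathcal K$ be the ultraproduct of the spaces $V$. Evaluation at $\Kb$ defines a representation $\pi$ of $\fA$ on $\mathcal K$. The map $f\mapsto(\fb)_n$ extends to an isometric embedding of $\cH$ in $\mathcal K$. By part (1), the invariant subspace generated by $\cH$ is a copy of $\cF$, on which $\pi=\pi_\varphi$. Write $\pi=\pi_\varphi\oplus\pi'$. For stable filters, \eqref{eq_coercive} becomes
\begin{equation}\label{eq_coercivelimit}
\gamma'\|x\|\le\|(1-\pi(\sB))x\|+\|P_\cH x\|,
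\end{equation}
where $P_\cH$ is the projection onto $\cH$. In particular, $1-\pi'(\sB)$ is bounded below.

Let $h=\sum_kh_k$ be as in Lemma \ref{lem_subordination}. That lemma and \eqref{eq_ihara} show that $\lambda-\pi'(h)$ is invertible for every $\lambda>\max S_0(h)$. Thus $\pi_0(h)\le0$ implies $\pi'(h)\le0$, for every matrix size. In other words, $\pi_0(x)\mapsto\pi'(x)$ is a well defined unital completely positive map on the operator system $\pi_0(\sum_kC(\Sigma_k))$.

By Arveson's theorem \cite[Theorem 7.5]{Pau}, this map has a completely positive extension to the $C^*$-algebra generated by $\pi_0(\fA)$. The extension is a $*$-homomorphism on each $\pi_0(C(\Sigma_k))$. These algebras therefore lie in its multiplicative domain \cite[Theorem 3.18]{Pau}, so it is a $*$-homomorphism everywhere. Consequently
\begin{equation}\label{eq_nospurious}
\spec\pi'(q)\subset S_0(q)\quad\text{for every fusion rule }q .
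\end{equation}

Let $I'$ be a compact interval disjoint from $S_0(q)$. The ultraproduct of the ranges of $1_{I'}(q(\Kb))$ lies in the spectral subspace of $\pi(q)$ for $I'$. By \eqref{eq_nospurious}, it lies in the separable space $\CC^r\otimes\cF$. An ultraproduct of spaces whose dimensions diverge is not separable, since one can choose a unit vector in it orthogonal to any given countable family. The ranks of $1_{I'}(q(\Kb))$ are therefore bounded along the ultrafilter. It follows that $g(\pi(q))$ has finite rank for every continuous $g$ supported in $I'$. This proves that the spectrum of $\pi_\varphi(q)$ outside $S_0(q)$ is discrete.

Finally, the endpoints of $I$ are not in $\spec\pi(q)$. Hence $1_I(\pi(q))=1_I(\pi_\varphi(q))\oplus0$ is the ultraproduct of the projections $1_I(q(\Kb))$. The ranks and overlaps thus have the stated limits along every free ultrafilter, and so they converge. \qed

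\subsection{Proof of Corollary \ref{cor_AD}}

Since $\lambda/t_1-t_2=t_1^{-1/2}(\lambda-q)t_1^{-1/2}$ is positive and invertible in $\pi_0$, Lemma \ref{lem_subordination} applies to $h=t_2-\lambda/t_1$ at the point $0$. As $\tau$ is a trace,
\[
\psi=\tau(t_2G)=\int\frac{t}{\omega_2-t}\,\dd\mu_2(t)=\omega_2g-1 .
\]
So $\omega_1=1/g-\omega_2=-\psi/g$. Put $\Omega_2=\omega_2$ and $\Omega_1=\lambda g/\psi$. The inequalities $\omega_k-h_k>0$ say that $\Omega_k>\max\Sigma_k$. The filters of the lemma are $a_1=\gamma_1/\psi$ and $a_2=\gamma_2/(1+\psi)$. Thus the $\gamma_k$ are centered, which determines $\Omega_k$ uniquely by monotonicity. Stability gives $\sigma:=\|a_1\|_2\|a_2\|_2<1$.

We now work in $\pi_\varphi$ and abbreviate $T_k=T_k(a_k)$. We have $\sh=(1+a_1)^{-1}(1-a_1a_2)(1+a_2)^{-1}$. By Theorem \ref{thm_law}, it therefore suffices to show that $P_\cH$ maps $\ker(1-a_1a_2)$ bijectively onto $\ker(1-T_1T_2)$.

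For $f\in\cH$ put $\xi_k(f)=a_kf-T_kf$. Let $w$ be $1$ or a reduced word that does not end in type $k$. By \eqref{eq_states},
\begin{equation}\label{eq_decay}
w\,\xi_k(f)\perp\cH,\qquad\|w\,\xi_k(f)\|=\|w\|_2\|\xi_k(f)\|.
\end{equation}
For the second identity, note that $w^*w-\|w\|_2^2$ is a combination of reduced words $u$ that neither begin nor end in type $k$, and that $\langle\xi_k(f),u\,\xi_k(f)\rangle=0$ for these words.

Let $x=a_1a_2x$ and $y=a_2x$. Then $\langle\xi_2(f),x\rangle=\langle(a_2a_1)^j\xi_2(f),x\rangle=\OO(\sigma^j)$ for every $j$. Hence $P_\cH y=T_2P_\cH x$, and in the same way $P_\cH x=T_1P_\cH y$. So $P_\cH x\in\ker(1-T_1T_2)$. If $P_\cH x=0$, then \eqref{eq_coercivelimit} applied to $(x,y)$ gives $x=0$.

Conversely, let $f=T_1T_2f$, and put $\zeta=a_1a_2f-f=a_1\xi_2(f)+\xi_1(T_2f)$. By \eqref{eq_decay}, the series $x=f+\sum_{j\ge0}(a_1a_2)^j\zeta$ converges and $P_\cH x=f$. It satisfies $a_1a_2x=x$. \qed

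\subsection{Proof of Theorem \ref{thm_below}}

Fix $f,f'\in\cH$. On the tensors of type $\mathbf k=(k_1,\dots,k_\ell)$, the functional $x\mapsto\langle f,\varphi(x)f'\rangle$ is integration against
\[
D_{\mathbf k}(s_1,\dots,s_\ell)=\langle f,\Delta_{k_1}(s_1)\cdots\Delta_{k_\ell}(s_\ell)f'\rangle
\]
with respect to $\mu_{k_1}\otimes\cdots\otimes\mu_{k_\ell}$. The squared $L^2$ norm of this function is $\langle f\otimes\bar f,\Phi_{k_1}\cdots\Phi_{k_\ell}(f'\otimes\bar f')\rangle$. The sum of all blocks of $\cN^\ell$ contains each alternating product $m-1$ times. Hence
\[
\sum_{\mathbf k\text{ of length }\ell}\|D_{\mathbf k}\|_{L^2}^2\le\frac m{m-1}\|\cN^\ell\|\,\|f\|^2\|f'\|^2 .
\]
Since $\kappa<1$, the right side is summable in $\ell$. Tensors of different types are orthogonal for $\tau$, so Cauchy--Schwarz gives
\begin{equation}\label{eq_L2}
|\langle f,\varphi(x)f'\rangle|\le C\|f\|\|f'\|\|x\|_2,\qquad x\in\fA .
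\end{equation}
Summing over entries gives the same bound for $x\in M_r(\fA)$ and $f,f'\in\CC^r\otimes\cH$.

Apply this bound to $y^*g(q)y$, where $y\in M_r(\fA)$ and $g$ is a polynomial, and then pass to continuous $g$. The right side vanishes if $g$ vanishes on $\supp\mu_q$. Thus the spectral measure of $\pi_\varphi(q)$ at $\pi_\varphi(y)f$ is supported in $\supp\mu_q$. These vectors span a dense subspace, so $\spec\pi_\varphi(q)\subset\supp\mu_q\subset S_0(q)$. The first assertion follows from Theorem \ref{thm_law}(2).

For continuous $g\ge1_I$, Theorem \ref{thm_law}(1) and \eqref{eq_L2} give
\[
\|1_I(q(\Kb))\fb\|^2\le\langle f,g(\pi_\varphi(q))f\rangle+\oo(1)\le C\|f\|^2\sqrt r\,\|g\|_{L^2(\mu_q)}+\oo(1).
\]
Letting $g$ decrease to $1_I$ proves \eqref{eq_blind}. \qed

\subsection{Proof of Theorem \ref{thm_minimax}}

All vectors in the construction are real. Let $\mathbf F$ be the $n\times d$ matrix with rows $\theta_i-\bar\theta$, where $\bar\theta$ is the sample mean. Its law $\mathsf g$ is the standard Gaussian measure on $\RR^d\otimes V$.

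\vspace{4pt}
\noindent{\bf Construction.} Take a deterministic symmetric operator on $V$ whose eigenvalues lie in $\supp\mu_k$ and have limiting distribution $\mu_k$. Let $\mathsf Q_k$ be the law of its conjugate by a Haar orthogonal matrix. Let $\ell_k(\cdot,\Kb)$ be the density, with respect to $\mathsf g$, of the centered Gaussian law with covariance $\varrho_k(\Kb)$. Given the hidden states, draw the $\Kb_k$ independently from
\[
\frac{\ell_k(\mathbf F,\Kb)}{Z_k(\mathbf F)}\,\mathsf Q_k(\dd\Kb),\qquad Z_k(\mathbf F)=\int\ell_k(\mathbf F,\Kb)\,\mathsf Q_k(\dd\Kb).
\]
This law is invariant under the orthogonal maps that fix the columns of $\mathbf F$. The function $Z_k$ depends only on $\mathbf F^\top\mathbf F$.

Under the auxiliary probability measure $\ell_k\,\dd\mathsf g\,\dd\mathsf Q_k$, concentration of Gaussian quadratic forms gives
\begin{equation}\label{eq_profile}
n^{-1}\mathbf F^\top g(\Kb_k)\mathbf F\to\int g\varrho_k\,\dd\mu_k
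\end{equation}
for continuous $g$, and any fixed deviation has exponentially small probability.

Let $\mathcal G_\epsilon=\{\|\mathbf F^\top\mathbf F/n-1\|\le\epsilon\}$ for small $\epsilon$. Both $\mathsf g(\mathcal G_\epsilon)$ and $\int_{\mathcal G_\epsilon}Z_k\,\dd\mathsf g$ tend to one. Any two points of $\mathcal G_\epsilon$ can be rotated to within distance $C\epsilon\sqrt n$ of each other, so $\log Z_k$ varies by at most $C\epsilon n$ on $\mathcal G_\epsilon$. Hence, for large $n$,
\begin{equation}\label{eq_Z}
|\log Z_k|\le C\epsilon n\quad\text{on }\mathcal G_\epsilon .
\end{equation}
Since $\epsilon$ is arbitrary, \eqref{eq_profile} also holds in our model.

\vspace{4pt}
\noindent{\bf Verification of the assumptions.} Let $\Pb_0$ be a projection of bounded rank, and let $O$ be Haar distributed among the orthogonal maps that fix its range pointwise. For a contraction $\Cb$ and unit vectors $x,y$, concentration on the orthogonal group gives
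\begin{equation}\label{eq_haar}
x^\top O\Cb O^\top y=x^\top\Pb_0\Cb\Pb_0y+\tr(\Cb)\,x^\top(\Ib-\Pb_0)y+\OO_\prec(n^{-1/2}).
\end{equation}
Taking $\Pb_0$ to be the projection onto the columns of $\mathbf F$ and using \eqref{eq_profile}, we obtain (A1) with the stated profile.

For (A2), partition $\RR^d$ so that $\theta$ is within $\delta$ of its cell mean in $L^2$. Define $\widetilde{\mathbf F}$ like $\mathbf F$, using the cell means. With probability tending to one, there is an orthogonal map $U$, depending only on the hidden states, that satisfies $\|U-\Ib\|\le C\delta$ and carries the column space of $\mathbf F$ onto that of $\widetilde{\mathbf F}$. Put $\widetilde\Kb_k=U\Kb_kU^\top$, and put $\widetilde\Kb_k=0$ if there is no such $U$. The conditional law of $\widetilde\Kb_k$ is invariant under all orthogonal maps that fix $\widetilde{\mathbf F}$. These include the permutations within cells. The columns of $\widetilde{\mathbf F}$ lie in the range of $\Pb$, and $\|\Pb e_i\|=\OO(n^{-1/2})$. So \eqref{eq_haar} gives incoherence.

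\vspace{4pt}
\noindent{\bf The posterior.} Suppose that $\kappa<1$, and take the filters $a_k=\varrho_k-1$. For any real symmetric filters, \eqref{eq_nu} can be written as
\begin{equation}\label{eq_nuN}
\nu_j^2=\langle\iota,\cN_a^{\,j}\iota\rangle,\qquad\cN_a=\Big(1_{k\ne l}\int a_k\otimes a_k\,\dd\mu_k\Big)_{k,l},
\end{equation}
where each of the $m$ components of $\iota$ is $\sum_ie_i\otimes e_i$. Here $\spr\cN_a=\kappa$. Lemma \ref{lem_haagerup} therefore gives $\spr\pi_0(\sB)\le\sqrt\kappa<1$. The same holds for the filters $sa_k$ with $0\le s\le1$. By \eqref{eq_ihara}, the corresponding elements \eqref{eq_h} form a continuous path of invertible Hermitian elements from $1$ to $\sh$. Hence $S_0(\sh)\subset(0,\infty)$. By \eqref{eq_series}, $\tau(\sh^{-1})=1$.

By Theorem \ref{thm_below}, with probability tending to one,
\[
\Hb:=\sh(\Kb)=\sum_k\varrho_k(\Kb_k)^{-1}-(m-1)\Ib\ge c>0 .
\]
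By Theorem \ref{thm_law}(1), the normalized partial trace of $\Hb^{-1}$ over $V$ tends to the $d\times d$ identity. The joint law of the $\Kb_k$ is invariant under a simultaneous rotation. So \eqref{eq_haar} shows that all $n$ diagonal $d\times d$ blocks of $\Hb^{-1}$ tend to the identity, uniformly.

Let $\mathsf g_\Hb$ be the centered Gaussian law with covariance $\Hb^{-1}$. By Bayes' formula, the law of $\mathbf F$ given $\Kb$ is proportional to $\prod_kZ_k^{-1}\,\dd\mathsf g_\Hb$. We have $\mathsf g_\Hb(\mathcal G_\epsilon)\to1$. Hence \eqref{eq_Z} gives, for every set $\mathcal A$,
\begin{equation}\label{eq_posterior}
\PP(\mathbf F\in\mathcal A\cap\mathcal G_\epsilon\mid\Kb)\le2e^{C\epsilon n}\,\mathsf g_\Hb(\mathcal A).
\end{equation}

By density we may assume that $f$ is Lipschitz. Then $\langle\widehat x,\fb\rangle$ differs by $\oo(1)$ from $S=n^{-1/2}\langle\widehat x,(f(\mathbf F_i))_i\rangle$, where $\mathbf F_i$ are the rows of $\mathbf F$. Under $\mathsf g_\Hb$ the rows are asymptotically standard Gaussian, so $S$ has mean $\oo(1)$. It is also $Cn^{-1/2}$-Lipschitz in $\mathbf F$. Thus $\mathsf g_\Hb(|S|>\eta)\le Ce^{-c\eta^2n}$ for each fixed $\eta>0$ and large $n$. Choosing $\epsilon$ small compared with $\eta^2$ in \eqref{eq_posterior} proves that $S\to0$. \qed

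\subsection{Proof of Theorem \ref{thm_above} and Corollary \ref{cor_test}}

Choose a real orthonormal basis of $\cH$, and identify $\CC^r$ with the span of its first $r$ vectors. In the norm $(\int\|\cdot\|_F^2\,\dd\mu_k)^{1/2}$, approximate $\Delta_k$ by a centered polynomial $a_k$ with real symmetric $r\times r$ coefficients, taking $r$ large. Then
\[
\varphi(\sB)=\Big(1_{k\ne l}\int a_k\otimes\Delta_k\,\dd\mu_k\Big)_{k,l}.
\]
Both this operator and the operator $\cN_a$ of \eqref{eq_nuN}, extended by zero, approximate $\cN$ in norm. The spectral radius is continuous at the compact operator $\cN$, and $\kappa>\sqrt\kappa$. We can therefore fix the filters so that $\spr\varphi(\sB)>(\spr\cN_a)^{1/2}$. By Lemma \ref{lem_haagerup}, \eqref{eq_nuN} and $\varphi(\sB^j)=\varphi(\sB)^j$,
\[
\limsup_j\|\sB^j\|_0^{1/j}\le(\spr\cN_a)^{1/2}<\lim_j\|\varphi(\sB^j)\|^{1/j}.
\]
For large $j$ we thus have $\|\varphi(\sB^j)\|>mr\|\sB^j\|_0$. Some entry $p$ of the $mr\times mr$ matrix $\sB^j$ then satisfies
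\begin{equation}\label{eq_gap}
\|\varphi(p)\|>\|p\|_0 .
\end{equation}
Choose a unit vector $f\in\cH$ with $\|\varphi(p)f\|>\|p\|_0$. Then
\[
\langle f,\pi_\varphi(p^*p)f\rangle\ge\|\varphi(p)f\|^2>\max S_0(p^*p).
\]
So the spectral measure of $\pi_\varphi(p^*p)$ at $f$ has mass above some level $E>\max S_0(p^*p)$, which we choose not to be an eigenvalue. Theorem \ref{thm_law}(2) now proves Theorem \ref{thm_above}.

Under the null hypothesis of Corollary \ref{cor_test}, $\Kb$ and its shuffles are exchangeable. The probability of a report is therefore at most $\sum_j\alpha/(2j^2)\le\alpha$.

Under the alternative, perturb the real coefficients of $p$ so that \eqref{eq_gap} holds for some $p_j$. By Theorem \ref{thm_law}(1), $\|p_j(\Kb)\|\ge\|\varphi(p_j)\|-\oo(1)$. A shuffle satisfies Assumption \ref{assu_main} with the same $\Sigma_k$ and $\mu_k$, and with $\cM$ a single point, so that $\cF=0$. By Theorem \ref{thm_law}(2), each of the finitely many shuffled norms for this $j$ is at most $\|p_j\|_0+\oo(1)$. The test therefore reports a common component with probability tending to one. \qed

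\subsection{Proof of Proposition \ref{prop_examples}}

\noindent{\bf Case (1).} Define $\widetilde\Kb$ by moving the hidden states to the fixed points of their cells, and use a common refinement of the partitions of all sensors. Only incoherence needs proof, and we may take $\varsigma=0$.

Condition on the hidden states. Write $\Xi=(\phi_1,\dots,\phi_n)$ for the modified features, and $\Xi_i$ for $\Xi$ with column $i$ set to zero. We work on the event that $\Gb=\Xi^\top\Xi$ has norm at most a constant $C_0$. For $|z|=2C_0$, the resolvent $G=(z-\Gb)^{-1}$ satisfies the Schur complement identities
\[
\frac1{G_{ii}}=z-z\,\phi_i^\top(z-\Xi_i\Xi_i^\top)^{-1}\phi_i,\qquad e_i^\top Gy=G_{ii}\big(y_i+\phi_i^\top\Xi_i(z-\Xi_i^\top\Xi_i)^{-1}y\big).
\]
Apply \eqref{eq_quadratic} conditionally on $\Xi_i$. Replacing $\Xi_i$ by $\Xi$ in the resulting trace costs $\OO(\|\mathcal C\|)$. So all $G_{ii}$ agree up to $\OO_\prec(n^{-c})$. Taking $A$ of rank one in \eqref{eq_quadratic} shows that $\phi_i^\top x\prec n^{-c/2}\|x\|$ for $x$ independent of $\phi_i$.

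Hence $e_i^\top Gy=G_{11}y_i+\OO_\prec(n^{-c/2})$ for unit vectors $y$ that depend only on the hidden states. By a net argument this is uniform on the circle. Cauchy's formula gives, for $j\le(\log n)^{1/3}$,
\[
e_i^\top\Gb^jy=\Gb^j(1,1)\,y_i+\OO_\prec(n^{-c/2}).
\]
Apply this to the coordinate vectors, to the normalized cell indicators, and to $u=\one/\sqrt n$. The difference $(\Jb\Gb\Jb)^j-\Gb^j$ is a combination of terms $\Gb^auu^\top\Gb^b$ with total absolute coefficient $e^{\OO(j)}$. The rows and columns of these terms have polynomially small norm. This proves incoherence.

\vspace{4pt}
\noindent{\bf Case (2).} The noise is sub-Gaussian. So $S=\operatorname{Cov}(\zb_1)$ is bounded, and $\|\mathbf X\|=\OO(\sqrt n)$ with probability tending to one. Adamczak's form of the Hanson--Wright inequality \cite{Ada} states that, under our concentration hypothesis,
\[
\PP\big(|\zb_1^\top A\zb_1-\Tr SA|>t\big)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).
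\]
This gives \eqref{eq_quadratic} for $\phi_i=\sqrt{2\upsilon/p}\,\xb_i$. Equicontinuity of $u$ gives the last hypothesis of (1). So (A2) holds.

For \eqref{eq_linear} we use the expansion of \cite{EK}. Put $\Gb=\mathbf X^\top\mathbf X/p$ and $s_n=\Tr S/p$. Then $\Gb(i,j)-s_n\delta_{ij}\prec n^{-1/2}$. With $\eta_i=(\zb_i\zb_i^\top-S)/p$, we have for $i\ne j$
\[
\Gb(i,j)^2=p^{-2}\Tr S^2+\langle\eta_i,\eta_j\rangle+\OO_\prec(n^{-3/2}).
\]
By the Hanson--Wright inequality, $\operatorname{Cov}(\eta_1)$ has norm $\OO(n^{-2})$ and trace $\OO(1)$, and $\EE\langle\eta_1,\eta_2\rangle^4=\OO(n^{-4})$. So the matrix $Y=(\langle\eta_i,\eta_j\rangle1_{i\ne j})$ satisfies
\[
\EE\Tr Y^4\le n^4\Tr\big(\operatorname{Cov}(\eta_1)^4\big)+2n^3\,\EE\langle\eta_1,\eta_2\rangle^4\to0 .
\]
Taylor's formula now shows that $\mathbf E=(e^{2\upsilon\Gb(i,j)})_{i,j}$ equals $b_n\one\one^\top+\mathbf E'$, where $b_n\to1$ and $\|\mathbf E'-\varsigma\Ib-2\upsilon\Gb\|\to0$.

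Put $y_i=e^{-\upsilon(\Gb(i,i)-s_n)}$ and $d_i=n/(\mathbf Ey)_i$. Then $n\Ab=\operatorname{diag}(d)\,\mathbf E\operatorname{diag}(y)$. The entries of $y$ and $d$ tend to one uniformly, and $\|\Jb y\|\prec1$. Since $\|\mathbf E'y\|=\OO(\sqrt n)$, we also have $\|\Jb d\|=\OO(n^{-1/2})$. With respect to the decomposition $\CC\one\oplus V$, it follows that
\[
n\Ab=\begin{pmatrix}n&\oo(n)\\0&\Kb+\oo(1)\end{pmatrix}.
\]
As $\Kb\ge\varsigma>0$, inverting this matrix gives \eqref{eq_linear}. \qed

\end{document}
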